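# Any Prefactor Will Do: A Short Proof for In-Context Learning with Unsupported Instructions

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is often modeled as Bayesian inference over a latent task. Tong, Zeng and Zhang (2026b) proved that this inference keeps its exponential rate when the prompt carries a fixed instruction outside the pretraining support. Their proof combines the strong law of large numbers with Cauchy estimates and Taylor expansions along a chain of complex disks, which supply an explicit prefactor. We prove the full theorem, with its rate and prefactor, by summing one geometric series. At the stated rate $\alpha$ the reference error is $o(e^{-\alpha N})$, so every positive prefactor is valid and none has to be estimated. The proof also covers noisy labels, infinite Kullback–Leibler divergences, and every rate below twice the original one. We further show that the original assumptions, read literally, force the reference error to be exactly zero.

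## 1 Introduction

In-context learning (Brown et al., 2020) lets a pretrained language model perform a task specified by an instruction and $N$ demonstrations. In the Bayesian account of ICL, the demonstrations move a posterior toward the task that generated them (Xie et al., 2022; Wies et al., 2023). This account needs the prompt to have positive probability under that task.

An unusual instruction can break this requirement. Suppose a user writes *tidy* to mean "sort alphabetically," and pretraining never paired that word with sorting. Tong, Zeng and Zhang (2026b), henceforth TZZ, treat such a prompt by analytically continuing the instruction log-odds from a supported instruction. Their main theorem (Theorem 3.3, stated formally in their Appendix D.5) bounds the resulting reference error by $\beta_\circ e^{\Omega_0}e^{-\alpha N}$, almost surely for all large $N$. Here $\alpha$ is half the smallest divergence from the target to a competitor, and $\Omega_0$ is an explicit continuation cost.

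TZZ note that the strong law already gives a bound with some prefactor. Most of their proof goes into obtaining the explicit one. This raises our question: *How much of that work does the theorem need?*

**Our Contributions.**

- **Proving the Main Theorem with One Geometric Series (Section 3.2).** We obtain all three of its conclusions under weaker assumptions. The whole proof consists of Lemma C.1 and one further paragraph. It uses no law of large numbers, Cauchy estimate, Taylor bound, or summation along the chain.

- **Identifying an Exact Case (Section 3.3).** Under the deterministic labels and finite divergences assumed by TZZ, the reference error vanishes for every $N$. This gives a second proof of their literal statement, in four sentences.

- **Recovering the Companion Results (Sections 3.1, 3.4 and 4).** The same lemma gives the bounds for supported instructions and composed tasks. One application of the maximum principle adds an instruction-independent onset, with a prefactor no larger than the original.

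## 2 Problem Setup

We follow the setting of TZZ, except that labels may be random.

**Latent Task Model.** Let $\mathcal T$ be a finite set of at least two tasks, with a positive prior $\pi$ and a target $t^*$. Sums and extrema over $t$ range over the competitors $t\ne t^*$. Each task has a law $p(\cdot\mid t)$ on a finite set of demonstrations. The demonstrations $W_n=(x_n,y_n)$ are i.i.d. under $t^*$. Define

$$
B_{t,N}=\prod_{n=1}^N\frac{p(W_n\mid t)}{p(W_n\mid t^*)},\qquad
\kappa_t=\mathrm{KL}\big(p(\cdot\mid t^*)\,\Vert\,p(\cdot\mid t)\big),\qquad
\kappa=\min_t\kappa_t .
$$

Fix a query $x_q$ with $p(x_q\mid t^*)>0$. Write $p_t(y)=p(y\mid x_q,t)$, $p_*=p_{t^*}$, and

$$
\Lambda_t=\frac{\pi(t)\,p(x_q\mid t)}{\pi(t^*)\,p(x_q\mid t^*)}.
$$

Every reference predictor below has the form

$$
p^A_N(y)=\frac{p_*(y)+\sum_t A_tB_{t,N}\,p_t(y)}{1+\sum_t A_tB_{t,N}} \tag{1}
$$

for some weights $A_t\in[0,\infty)$.

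**Instructions.** There are finitely many instructions, and $z_N(i)$ denotes the prompt with instruction $i$. If $i$ is *supported*, meaning $p(i\mid t^*)>0$, Bayes' rule shows that $p(y\mid z_N(i))$ is (1) with $A_t=\Lambda_t\,p(i\mid t)/p(i\mid t^*)$.

For an unsupported instruction $\tilde i$, TZZ choose an anchor $i_0$ of positive probability under every task. They join its embedding $E(i_0)$ to $E(\tilde i)$ by a segment parametrized by $s\in[0,1]$. They then assume a *continuation chain*, independent of $N$, consisting of:

- points $0=s_0<\dots<s_L=1$ and open complex disks $D_\ell$, for $\ell<L$, centered at $s_\ell$ and containing $s_{\ell+1}$;
- functions $\phi_t$, holomorphic on $\bigcup_\ell D_\ell$, that agree on an initial interval of $[0,1]$ with the real-valued instruction log-odds. In particular, $\phi_t(0)=\log\big(p(i_0\mid t)/p(i_0\mid t^*)\big)$.

The continued predictor $\bar p(y\mid z_N(\tilde i))$ is (1) with $A_t=\Lambda_te^{\phi_t(1)}$.

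To state their constants, choose $\rho_\ell$ strictly between $s_{\ell+1}-s_\ell$ and the radius of $D_\ell$, and set

$$
q_\ell=\frac{s_{\ell+1}-s_\ell}{\rho_\ell},\qquad
M_\ell=\max_t\max_{|\zeta-s_\ell|=\rho_\ell}|\phi_t(\zeta)-\phi_t(s_\ell)|,\qquad
\gamma_0=\max_t\phi_t(0),
$$

$$
\Omega_0=\gamma_0+\sum_{\ell<L}\frac{M_\ell q_\ell}{1-q_\ell},\qquad
\beta_\circ=(|\mathcal T|-1)\max_t\Lambda_t .
$$

**Prompt Formats.** In formats 1–4 of TZZ, one instruction is displayed once or copied throughout the prompt, and it contributes one likelihood factor. It is supported in formats 1 and 3 and unsupported in formats 2 and 4. In format 5, every demonstration has its own independent supported instruction. There we take $W_n=(i_n,x_n,y_n)$, and the query instruction determines $A_t$.

**Pretrained Model.** Let $M(y\mid z)$ be the output probability of the actual model. Its transport error is

$$
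\varepsilon_{M,N}(\tilde i)=r_{0,N}+(L_{M,N}+L_{\mathrm{ref},N})\Delta,\qquad
\Delta=\|E(\tilde i)-E(i_0)\|_F .
$$

Here $r_{0,N}=\sup_y|M(y\mid z_N(i_0))-p(y\mid z_N(i_0))|$. The numbers $L_{M,N}$ and $L_{\mathrm{ref},N}$ are Lipschitz constants of the model and the reference predictor on the embedding segment, uniformly in $y$.

## 3 ICL Bounds for Supported and Unsupported Instructions

### 3.1 Supported Instructions

**Assumption 3.1 (Identifiability of the target).** We have $0<\kappa\le\infty$.

TZZ require a positive and finite divergence for every ordered pair of distinct tasks, which implies this assumption.

**Theorem 3.2 (Informal: supported instructions).** *In formats 1, 3 and 5, fix any $0<\alpha<\kappa$ and $\beta>0$. Almost surely, the Bayesian prediction error is eventually at most $\beta e^{-\alpha N}$. The actual model adds its approximation error on supported prompts.*

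Appendix C.2 gives the formal statement and proof.

### 3.2 Unsupported Instructions

An unsupported instruction changes only the weights in (1), so the same bound applies.

**Theorem 3.3 (Informal: unsupported shared instruction).** *In formats 2 and 4, fix a continuation chain and any $0<\alpha<\kappa$ and $\beta>0$. Almost surely, for all sufficiently large $N$,*

$$
|\bar p(y\mid z_N(\tilde i))-p_*(y)|\le\beta e^{-\alpha N}.
$$

*The actual model adds $\varepsilon_{M,N}(\tilde i)$.*

The main theorem of TZZ is the case $\alpha=\kappa/2$, $\beta=\beta_\circ e^{\Omega_0}$. Their argument records that $e^{\alpha N}B_{t,N}$ is eventually at most one, so it must then bound the weights. We use the fact that $e^{\alpha N}B_{t,N}$ tends to zero, after which the size of a fixed weight is irrelevant. Table 1 compares the arguments, and Appendix C.3 gives the formal statement and proof.

**Table 1.** Ingredients of the two proofs.

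| Step | TZZ | This paper |
|---|---|---|
| Decay of $B_{t,N}$ | Strong law of large numbers | One geometric series |
| Reality of $\phi_t(1)$ | Induction on Taylor coefficients | Identity theorem |
| Prefactor $\beta_\circ e^{\Omega_0}$ | Cauchy estimates, Taylor bounds on each disk, summation along the chain | No estimate needed |
| Passage to $M$ | Triangle inequality | Same |

### 3.3 Deterministic Labels

The setup of TZZ specifies $y=f_t(x)$, and their integrability assumption makes every $\kappa_t$ finite. Together these conditions determine the prediction.

**Proposition 3.4 (Exact prediction).** *Suppose every task generates $X\sim p(x\mid t)$ and $Y=f_t(X)$, and every $\kappa_t$ is finite. Then $p_N^A=p_*$ for all $N$ and all weights $A$.*

The proof is in Appendix C.4.

**Remark 3.5.** Such tasks can still be distinguished by their input frequencies, but they give the same answer to every admissible query. Tasks can disagree there only if labels are noisy or some divergence is infinite. Theorem 3.3 covers both cases, and its proof does not use Proposition 3.4.

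### 3.4 Factors Governing the Onset

The prefactor does carry information if "sufficiently large $N$" must mean the same thing for all instructions. The theorem of TZZ does not state this uniformity, but their proof provides it. We recover it without the factors $1/(1-q_\ell)$.

**Proposition 3.6 (Instruction-independent onset).** *Fix $0<\alpha<\kappa$. There are constants $m_t\in[0,1)$ and a random integer $N_0$, determined by the demonstrations, such that*

$$
\mathbb P(N_0>n)\le\sum_t\frac{m_t^{\,n}}{1-m_t}\qquad(n\ge1).
$$

*For all $N\ge N_0$, all $y$, and all unsupported instructions and their chains,*

$$
|\bar p(y\mid z_N(\tilde i))-p_*(y)|
\le\beta_\circ\exp\Big(\gamma_0+\sum_{\ell<L}M_\ell q_\ell\Big)e^{-\alpha N}
\le\beta_\circ e^{\Omega_0}e^{-\alpha N}.
$$

The proof is in Appendix C.5.

## 4 ICL for Composed Tasks

TZZ also study a target outside $\mathcal T$ that is executed as a fixed sequence of $K$ supported subtasks.

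**Corollary 4.1 (Informal: composed tasks).** *If every subtask is identifiable, then almost surely, for all sufficiently large $N$, the final error is at most $\sum_{k<K}\big(\beta_ke^{-\alpha_kN}+c_k(N)\big)$. Here $c_k(N)$ bounds the executor's shortfall from the Bayesian predictor at step $k$.*

This follows from Theorem 3.2 by the standard composition argument that TZZ also use. Appendix D gives the details.

## 5 Conclusion

The unsupported-instruction theorem follows from the decay of a fractional moment of the likelihood ratio. Its rate leaves enough room to absorb any fixed instruction weight, so the continuation is needed only to define that weight. Bounding the weight matters when one wants a common onset for all instructions, and the maximum principle suffices for that purpose.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

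## Reproducibility Statement

The setting is given in Section 2, and complete proofs are in Appendices C and D. No proof invokes a lemma of TZZ, and there are no experiments.

---

## A List of Common Notations

- $B_{t,N}$: the demonstration likelihood ratio of $t$ against $t^*$.
- $\kappa_t$, $\kappa$: the divergence from the target to competitor $t$, and its minimum.
- $\Lambda_t$: the prior and query odds, written $e^{\lambda_t}$ by TZZ.
- $A_t$: those odds multiplied by the instruction odds.
- $p_*$, $\bar p$, $M$: the target predictor, the continued predictor, and the actual model.

## B Related Work

**The closest argument is the endpoint argument of TZZ.** Their Appendix D.5.2 derives exponential decay from the strong law for arbitrary finite endpoint log-odds, with a prefactor that depends on those values. They then develop the Cauchy–Taylor chain to reach $\beta_\circ e^{\Omega_0}$. We keep their bound by the total competing odds and their triangle inequality for $M$, both proved again below. Our observation is that the stated prefactor needs no further argument. Their earlier paper (Tong et al., 2026a) treats incorrect instructions under a bounded-gradient assumption.

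**Exponential task identification is well established.** Following Xie et al. (2022), Wies et al. (2023) obtain finite-sample guarantees from KL separation. Hu et al. (2024) use Hellinger separation, and Wakayama and Suzuki (2025) prove exponential concentration on the true task family.

**The tools are classical.** Exponential posterior consistency goes back at least to Schwartz (1965). The decay in Lemma C.1 is a known consequence of the strong law. Our direct proof uses fractional moments, following Chernoff (1952). The square-root version appears in the proof of Theorem 4 of Walker (2004); see also Choi and Ramamoorthi (2008, Section 3). The estimate in Appendix C.5 is the usual proof of the Schwarz lemma.

Square roots alone would not give the rate $\kappa/2$. For the target law $(\frac12,\frac12)$ and competitor $(1-\delta,\delta)$, they certify no rate above $\log\frac{2}{1-\delta}$, whereas $\kappa\to\infty$ as $\delta\to0$. This is why we take a small exponent.

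## C Proof of Section 3

### C.1 Preliminaries

**Lemma C.1 (Decay for arbitrary weights).** *Let $0<\alpha<\kappa$. Almost surely, for every fixed choice of weights $A_t\in[0,\infty)$,*

$$
\sup_y|p_N^A(y)-p_*(y)|\le\sum_tA_tB_{t,N}=o(e^{-\alpha N}). \tag{2}
$$

*Proof.* Subtracting $p_*(y)$ from (1) leaves the numerator $\sum_tA_tB_{t,N}\big(p_t(y)-p_*(y)\big)$ over a denominator that is at least one. This gives the inequality.

Fix $t$ and put $Z=e^\alpha B_{t,1}$. For every $z\ge0$ we have $(z^u-1)/u\to\log z$ as $u\downarrow0$, where $\log0=-\infty$. Since $Z$ takes finitely many values,

$$
\frac{\mathbb EZ^u-1}{u}\longrightarrow\mathbb E\log Z=\alpha-\kappa_t<0.
$$

Choose $u>0$ with $m_t:=\mathbb EZ^u<1$. By independence and nonnegativity,

$$
\mathbb E\sum_{N\ge1}\big(e^{\alpha N}B_{t,N}\big)^u=\sum_{N\ge1}m_t^N<\infty. \tag{3}
$$

The series inside the expectation is therefore almost surely finite, so $e^{\alpha N}B_{t,N}\to0$. There are finitely many $t$, and (2) follows. ∎

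### C.2 Proof of Theorem 3.2

Let $r_0$ be the supremum of $|M(y\mid z)-p(y\mid z)|$ over all outputs $y$ and supported prompts $z$.

**Theorem C.2 (Formal bound for supported instructions).** *In formats 1, 3 and 5, fix $0<\alpha<\kappa$ and $\beta>0$. Almost surely, for all sufficiently large $N$ and all $y$,*

$$
|p(y\mid z_N)-p_*(y)|\le\beta e^{-\alpha N},\qquad
|M(y\mid z_N)-p_*(y)|\le\beta e^{-\alpha N}+r_0 .
$$

*The Bayesian predictions for two supported instruction realizations eventually differ by at most $2\beta e^{-\alpha N}$.*

*Proof.* Apply Lemma C.1 to the finitely many weight vectors of supported instructions. The other claims follow from the triangle inequality, because $z_N$ is almost surely supported. ∎

### C.3 Proof of Theorem 3.3

**Theorem C.3 (Formal bound for an unsupported shared instruction).** *Suppose Assumption 3.1 holds and $\tilde i,\tilde i'$ have continuation chains. Fix $0<\alpha<\kappa$ and $\beta>0$. Almost surely, for all sufficiently large $N$ and all $y$,*

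$$
|\bar p(y\mid z_N(\tilde i))-p_*(y)|\le\beta e^{-\alpha N}, \tag{4}
$$

$$
|M(y\mid z_N(\tilde i))-p_*(y)|\le\beta e^{-\alpha N}+\varepsilon_{M,N}(\tilde i), \tag{5}
$$

$$
|\bar p(y\mid z_N(\tilde i))-\bar p(y\mid z_N(\tilde i'))|\le2\beta e^{-\alpha N}. \tag{6}
$$

*Proof.* The function $\operatorname{Im}\phi_t$ is real analytic on $[0,1]$ and vanishes near $0$, so it vanishes at $1$. Thus $A_t=\Lambda_te^{\phi_t(1)}$ is a fixed nonnegative weight, and Lemma C.1 gives (4). Applying (4) to both instructions gives (6). Finally, abbreviate each prediction at $(y,z_N(i))$ by its instruction. Then

$$
\begin{aligned}
|M(\tilde i)-\bar p(\tilde i)|
&\le|M(\tilde i)-M(i_0)|+|M(i_0)-p(i_0)|+|p(i_0)-\bar p(\tilde i)|\\
&\le L_{M,N}\Delta+r_{0,N}+L_{\mathrm{ref},N}\Delta=\varepsilon_{M,N}(\tilde i).
\end{aligned} \tag{7}
$$

Adding (4) gives (5). ∎

The three conclusions of TZZ are the following special case. Take $\alpha=\kappa/2$, which is admissible because their $\kappa$ is finite. Take $\beta=\beta_\circ e^{\Omega_0}$ in (4) and (5), and $\beta=\beta_\circ e^{\max\{\Omega_0,\Omega_0'\}}$ in (6), where $\Omega_0'$ is the cost for $\tilde i'$. (If $\beta_\circ=0$, all weights vanish and so does the reference error.)

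### C.4 Proof of Proposition 3.4

The pair $(x_q,f_{t^*}(x_q))$ has positive probability under $t^*$. Since $\kappa_t<\infty$, it also has positive probability under each $t$. Hence $f_t(x_q)=f_{t^*}(x_q)$, that is, $p_t=p_*$. Substituting in (1) gives $p_N^A=p_*$. ∎

Together with (7), this proves (4)–(6) under the literal assumptions of TZZ for every $N$, with $\beta=0$.

### C.5 Proof of Proposition 3.6

Let $N_0$ be the least $n\ge1$ such that $B_{t,N}\le e^{-\alpha N}$ for all $t$ and all $N\ge n$. If $N_0>n$, then for some $t$ the part of the random series in (3) with $N\ge n$ exceeds one. That part has expectation $m_t^n/(1-m_t)$. Markov's inequality and a union bound give the tail estimate.

The quotient $(\phi_t(\zeta)-\phi_t(s_\ell))/(\zeta-s_\ell)$ extends holomorphically to $D_\ell$. Its modulus is at most $M_\ell/\rho_\ell$ on the circle $|\zeta-s_\ell|=\rho_\ell$, and hence at $s_{\ell+1}$ by the maximum principle. Therefore

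$$
|\phi_t(s_{\ell+1})-\phi_t(s_\ell)|\le M_\ell q_\ell,
\qquad\text{so}\qquad
\phi_t(1)\le\gamma_0+\sum_{\ell<L}M_\ell q_\ell\le\Omega_0 .
$$

Insert this and $B_{t,N}\le e^{-\alpha N}$ into the inequality in (2). ∎

## D Proof of Section 4

Define the correct trajectory by $x^{(0)}=x_q$ and $x^{(k+1)}=f_{t_k}(h^{(k)})$ for $k<K$. Here $t_k\in\mathcal T$, and $h^{(k)}$ is a fixed function of $x^{(0)},\dots,x^{(k)}$. Let $z_N^{(k)}$ be a supported prompt as in Section 2, with target $t_k$, query $h^{(k)}$, and deterministic target answer $x^{(k+1)}$. Assume its minimum divergence $\kappa^{(k)}$ is positive.

Given the demonstrations, let $Q_k$ be the probability that the executor produces $x^{(k+1)}$ when supplied with the correct prefix. Let $c_k(N)\ge0$ satisfy

$$
Q_k\ge p\big(x^{(k+1)}\mid z_N^{(k)}\big)-c_k(N).
$$

In TZZ, $c_k(N)$ is the sum of the transport, padding and one-sided rollout discrepancies. It is zero for the composed Bayesian reference.

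**Corollary D.1 (Formal bound for composed tasks).** *Fix $0<\alpha_k<\kappa^{(k)}$ and $\beta_k>0$, and put $\eta_k=\min\{1,\beta_ke^{-\alpha_kN}+c_k(N)\}$. Almost surely, for all sufficiently large $N$ and all $y$, the executor's final-output law $R_N$ satisfies*

$$
\big|R_N(y)-\mathbf 1\{y=x^{(K)}\}\big|\le1-\prod_{k<K}(1-\eta_k)\le\min\Big\{1,\sum_{k<K}\eta_k\Big\}.
$$

*Proof.* By Lemma C.1, eventually $Q_k\ge1-\eta_k\ge0$ for every $k$. The executor follows the whole correct trajectory with probability $\prod_kQ_k$. The left side is therefore at most $1-R_N(x^{(K)})\le1-\prod_k(1-\eta_k)$. The last inequality follows from $\prod_k(1-\eta_k)\ge\max\{0,1-\sum_k\eta_k\}$. ∎

## E Limitations

The onset in Theorem C.3 may depend on $\alpha$, $\beta$ and the instruction. An arbitrary prefactor therefore gives no guarantee at a specified $N$, for which one should use Proposition 3.6. As in TZZ, the task and demonstration sets are finite, and the off-support extension is a modeling choice. Nothing proved here shows that the transport error $\varepsilon_{M,N}$ is small for a trained model.
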